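\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{parskip}
\usepackage[a4paper,left=3cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mO}{\mathbf{O}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\mPhi}{\bm{\Phi}}
\newcommand{\mGam}{\bm{\Gamma}}
\newcommand{\mSig}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}

\title{Dynamic networks are analytic functions of their Euclidean mirrors}
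\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euclidean mirror summarizes a dynamic network by classical multidimensional scaling of the Procrustes distances between its latent position matrices. We show that having a good low-dimensional mirror is a strong structural constraint. For well-conditioned random dot product graphs of bounded latent dimension, the latent positions are a piecewise analytic function of the mirror, up to an error controlled by the discarded positive eigenvalues. The constants depend on neither the number of vertices $n$ nor the number of time points $T$, and no regularity in time is assumed. In particular, a network with an exact $r$-dimensional mirror is within $\delta$ of a common subspace model of dimension $O(\log^r(1/\delta))$. This leads to a polynomial-time algorithm that estimates all latent positions of such a network with relative squared error $1/(Tn\rho)+1/(n^2\rho)$, up to logarithmic factors, where $n\rho$ is the scale of the degrees. We prove a matching minimax lower bound. For $T\le n$, dynamic networks with well-separated mirrors can be clustered exactly at degree $\operatorname{polylog}(n)/T$, whereas the previous guarantee requires degree $\log n$. Below degree $1/T$, exact recovery is in general impossible.
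\end{abstract}

\noindent{\it Keywords:} dynamic networks, Euclidean mirror, common subspace, minimax estimation, cluster analysis

\section{Introduction}

Many systems are recorded as a sequence of graphs on a fixed set of vertices, and a basic task is to describe how the sequence evolves. The Euclidean mirror of Athreya et al.\ \cite{athreya} does this with a curve in a low-dimensional space. One measures the distances between the latent positions of all pairs of snapshots and applies classical multidimensional scaling (CMDS). Mirrors and their variants have been used to localize changepoints \cite{chen24,chen26,ezoe} and to compare responses of language models \cite{baum}. Zheng et al.\ \cite{zheng} build the mirror from the Frobenius Procrustes distance, and cluster dynamic networks by comparing their mirrors. All of this work relies on a few dimensions being enough. In this paper we ask what that premise implies about a network, and how much data is needed once it holds.

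The connectome study in \cite{zheng} shows why the question matters. Each dynamic network there has $140$ vertices, $160$ time points and a three-dimensional mirror. Such data are long rather than large, and interaction networks become longer and sparser when they are recorded at a finer time resolution. The theory in \cite{zheng}, however, embeds every snapshot separately. It needs average degree at least of order $\log n$, and, as its authors point out, its error bound does not decrease with $T$. Methods that do gain from $T$ assume that the snapshots share communities \cite{bhatt,lei}, share a subspace \cite{arroyo,jones}, or vary smoothly in time \cite{pensky,keriven}. A mirror appears to supply nothing of this kind. It constrains only distances, and says nothing explicit about the directions in $\R^n$ along which the latent positions move. Accordingly, \cite{zheng} mentions the common subspace independent edge (COSIE) model of \cite{arroyo} as a separate model to which mirrors might be extended.

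Our main result is that a mirror already forces a common subspace. If the mirror is exact and has dimension $r$, the latent positions are clearly a Lipschitz function of it. By a covering argument, they lie within $\delta$ of a subspace of dimension $O(\delta^{-r})$. We prove that the function is in fact piecewise \emph{analytic}, with bounds independent of $n$ and $T$, so that dimension $O(\log^r(1/\delta))$ suffices. The statement holds for any finite set of time points, and it is stable when the mirror is only approximate. When the scree plot of CMDS decays polynomially, uniformly over time points, the common subspace approximation has essentially the same exponent.

As a consequence, a dynamic network with a mirror can be estimated as if it had about $n+T$ parameters rather than $nT$. We give an algorithm, called mirror regression, that alternates between estimating the mirror and regressing the adjacency matrices on it. It attains the minimax rate for the latent positions up to logarithmic factors. For exact mirrors it improves the error bound of \cite{zheng} by a factor of about $\min\{n,T\}^{1/2}$, and it remains consistent when almost every vertex of every snapshot is isolated.

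The Procrustes distance is the Bures--Wasserstein distance between probability matrices \cite{bhatia}, and its curvature is the source of the difficulty. The distance is always within a factor $\sqrt2$ of a Euclidean one \cite{blum}, but a bi-Lipschitz comparison gives no regularity beyond Lipschitz. The closest rigidity result we know is the equality case \cite{yokota} of an inequality of Lang, Schroeder and Sturm \cite{lang,sturm}. To apply it one needs a time point in the convex hull of the others, and the horseshoe-shaped curves often produced by CMDS \cite{diaconis} have no such point. Our proof instead runs Cauchy's method of majorants in the positive semidefinite order, using the Schur product theorem and the factorization argument of \cite{douglas}. The passage from analytic functions to low-rank approximations is standard \cite{cohen,udell}. The alternation in our algorithm resembles that of principal curves \cite{hastie}, and its use of fresh data in each round follows \cite{jain}.

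Section~\ref{sec:model} sets out the model, and Section~\ref{sec:alg} describes mirror regression. Section~\ref{sec:thm} states the structure theorems, followed by the results on estimation and clustering. Section~\ref{sec:disc} discusses what remains open. All proofs are in the supplementary material.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $\mathcal O_d$ for the orthogonal group. The spectral, Frobenius and nuclear norms and the largest modulus of an entry are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. For vectors, $\|\cdot\|$ is the Euclidean norm. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. The positive semidefinite order is $\preceq$, and $\mG^{\circ j}$ is the entrywise power. A projector is always orthogonal. For $\alpha\in\{0,1,\dots\}^r$ we put $|\alpha|=\sum_i\alpha_i$ and $\mb z^\alpha=\prod_i z_i^{\alpha_i}$. For two matrices of the same size with $d$ columns,
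\begin{equation}\label{eq:Delta}
\Delta(\mY,\mY'):=\min_{\mO\in\mathcal O_d}\|\mY\mO-\mY'\|_F
=\big(\|\mY\|_F^2+\|\mY'\|_F^2-2\|\mY^\top\mY'\|_*\big)^{1/2}.
\end{equation}
The letter $C$ denotes a constant that depends only on the parameters $d,r,\kappa$ introduced below, and may change from line to line. An event holds with high probability if, for every $a>0$, its probability is at least $1-n^{-a}$ for all large $n$.

\section{Model}\label{sec:model}

We use the model of \cite{zheng} with deterministic latent positions. Random latent positions are covered by conditioning on them.

\begin{definition}[Dynamic random dot product graph]
Let $\mX_1,\dots,\mX_T\in\R^{n\times d}$ be such that each $\mb P_t=\mX_t\mX_t^\top$ has entries in $[0,1]$. The adjacency matrices $\mb A_t$ are symmetric with zero diagonal, and the entries $(\mb A_t)_{u,v}\sim\mathrm{Bernoulli}((\mb P_t)_{u,v})$ are independent over $t\in[T]$ and $u<v$. The distance matrix of the network is $\mb D_{s,t}=n^{-1/2}\Delta(\mX_s,\mX_t)$.
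\end{definition}

Fix a sparsity factor $\rho=\rho_n\in(0,1]$. Put $\mb B=-\frac12\mb J\mb D^{\circ2}\mb J$, where $\mb J=\mI-\mb 1\mb 1^\top/T$. Let $\mb u_1,\dots,\mb u_T$ be orthonormal eigenvectors of $\mb B$, and let $\lambda_j^+=\max\{\lambda_j(\mb B),0\}$.

\begin{definition}[Mirror and residual]
The $r$-dimensional mirror is the matrix $\mb M\in\R^{T\times r}$ with columns $(\lambda_j^+)^{1/2}\mb u_j$, $j\in[r]$. The normalized CMDS coordinates of time point $t$ are
$$\mb a_t=\big((\lambda_j^+/\rho)^{1/2}\,\mb u_j(t)\big)_{j\in[T]}=(\bmu_t,\mb e_t)\in\R^r\times\R^{T-r},$$
so that $\sqrt\rho\,\bmu_t$ is row $t$ of $\mb M$. The residual $\eps\ge 0$ of the mirror is given by
$$\eps^2=\frac1T\sum_{t}\|\mb e_t\|^2=\frac1{T\rho}\sum_{j>r}\lambda_j^+ .$$
\end{definition}

The mirror is \emph{exact} if $\mb D$ is the Euclidean distance matrix of the rows of $\mb M$, and then $\eps=0$. We never need an assumption on the negative eigenvalues of $\mb B$. Throughout, $d$, $r$ and $\kappa\in(0,1]$ are fixed, and we use two conditions.
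\begin{itemize}
\item[(C1)] $\|\mb P_t\|_{\max}\le\rho$ and $\lambda_d(\mb P_t)\ge\kappa n\rho$ for all $t$.
\item[(C2)] $\lambda_r(\mb B)\ge\kappa T\rho$.
\end{itemize}
Condition (C1) is the bounded condition number assumption of \cite{zheng}, together with the usual entrywise meaning of $\rho$. Condition (C2) says that every coordinate of the mirror carries signal. In the notation of \cite{zheng}, it is the regime $\tilde\rho\asymp1$. We work with the normalized latent positions
$$\mY_t=(n\rho)^{-1/2}\mX_t .$$
Under (C1) they satisfy $\|\mY_t\|_F\le1$ and $\mY_t^\top\mY_t\succeq\kappa\mI$.

\begin{remark}[An exact mirror need not align the snapshots]\label{rm:sphere}
If the $\mX_t$ could be rotated so that all pairs were optimally aligned at once, an exact mirror would make them affine in $\bmu_t$. Such rotations need not exist. For a unit vector $\psi\in\mathbb C^2$, put $\mb z=\psi\otimes\psi$ and
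$$\mb W(\psi)=\begin{pmatrix}\operatorname{Re}\mb z&-\operatorname{Im}\mb z\\ \operatorname{Im}\mb z&\operatorname{Re}\mb z\end{pmatrix}\in\R^{8\times2}.$$
Then $\mb W(\psi)^\top\mb W(\psi')$ represents multiplication by $(\psi^*\psi')^2$. Hence $\Delta^2(\mb W(\psi),\mb W(\psi'))=2\|\psi\psi^*-\psi'\psi'^*\|_F^2$, the squared chordal distance on a sphere in $\R^3$. Give sixteen equal groups of vertices the latent positions $\sqrt\rho\,(2^{-1/2},\pm\mb w/2)$, where $\mb w$ runs over the rows of $\mb W(\psi_t)$. Every sequence $\psi_t$ then has an exact three-dimensional mirror. Yet the optimal rotations around the triangle $(1,0)$, $(1,1)/\sqrt2$, $(1,i)/\sqrt2$ compose to a quarter turn.
\end{remark}

In the clustering problem we observe $m$ independent dynamic networks, with mirrors $\mb M^{(i)}$, that fall into $K$ clusters. Networks in one cluster have the same distance matrix, although their latent positions may be unrelated. Networks in different clusters satisfy $T^{-1/2}\Delta(\mb M^{(i)},\mb M^{(j)})\ge c$.

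\section{Algorithm}\label{sec:alg}

The algorithm rests on two observations. First, projecting the latent positions onto a subspace that misses them by $\zeta$ changes their inner products, and hence the mirror, by only $\zeta^2$. Second, by Theorem~\ref{thm:analytic} below, $\mb P_t$ is nearly a piecewise polynomial in the mirror. Regression on an estimated mirror therefore gives a subspace about as accurate as that mirror. Alternating the two steps contracts the error.

Let $h$ be the constant of Theorem~\ref{thm:analytic}, and put $k=\lceil\log_2n\rceil$. Let $\mathcal G$ be the set of $\mb g\in h\mathbb Z^r$ with $\|\mb g\|_{\max}\le\sqrt{r/\kappa}+h$. For $\mb x\in\R^r$, let $\mb g(\mb x)$ be a nearest point of $h\mathbb Z^r$. Define the features
$$f_{\mb g,\alpha}(\mb x)=\mathbb I\{\mb g(\mb x)=\mb g\}\,\big((\mb x-\mb g)/h\big)^\alpha,\qquad \mb g\in\mathcal G,\quad|\alpha|\le k.$$
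We list them as $f_1,\dots,f_p$ and put $R=dp$, so that $R\le C\log^rn$.

\begin{algo}[Mirror regression]\label{alg}
The input is $\{\mb A_t\}_{t\in[T]}$ together with $d,r,\kappa,\rho$.

\textbf{Step 1: Splitting and pooling.} Put $q=2k+2$. Give every triple $(t,u,v)$ with $u<v$ an independent uniform label in $\{0,\dots,q-1\}$. Let $\mb A_t^{[l]}$ be the symmetric matrix that keeps the entries of $\frac{q}{n\rho}\mb A_t$ with label $l$ and is zero elsewhere. Let $\mPi_0$ project onto the $R$ leading singular vectors of $\sum_t\mb A_t^{[0]}$.

\textbf{Step 2: Alternating.} For $j=0,\dots,k$:
\begin{enumerate}
\item[(a)] For each $t$, take a best positive semidefinite approximation of rank at most $d$ to $\mPi_j\mb A_t^{[2j+1]}\mPi_j$ in Frobenius norm. Write it as $\tilde\mY_t\tilde\mY_t^\top$ with $\tilde\mY_t\in\R^{n\times d}$, and put $\hat\mY_t=\tilde\mY_t/\max\{1,\|\tilde\mY_t\|_F\}$. Apply CMDS to the distances $\Delta(\hat\mY_s,\hat\mY_t)$ to obtain $\hat\bmu_1,\dots,\hat\bmu_T\in\R^r$.
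\item[(b)] If $j<k$, form $\mb L=(f_i(\hat\bmu_t))\in\R^{T\times p}$ and $\mb Z=\mb L\,(\mb L^\top\mb L+(n\rho)^{-1}\mI)^{-1/2}$. Let $\mPi_{j+1}$ project onto the $R$ leading left singular vectors of
$$\Big[\textstyle\sum_t\mb Z_{t,1}\mb A_t^{[2j+2]},\ \dots,\ \sum_t\mb Z_{t,p}\mb A_t^{[2j+2]}\Big]\in\R^{n\times np}.$$
\end{enumerate}

\textbf{Output.} From the last round, return $\hat\mX_t=\sqrt{n\rho}\,\hat\mY_t$ and the matrix $\hat{\mb M}$ with rows $\sqrt\rho\,\hat\bmu_t$.
\end{algo}

To cluster $m$ networks, we run Algorithm~\ref{alg} on each of them and finish as in \cite{zheng}. That is, we apply hierarchical clustering, with single, average or complete linkage, to the distances $T^{-1/2}\Delta(\hat{\mb M}^{(i)},\hat{\mb M}^{(j)})$. The running time is polynomial in $n$, $T$ and $m$.

\section{Theoretical Results}\label{sec:thm}

Our main result is deterministic. It does not use the order of the time points, and it does not require the points $\bmu_t$ to fill any region.

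\begin{theorem}\label{thm:analytic}
Suppose that (C1) holds. There are constants $h\in(0,1]$ and $C$, depending only on $d,r,\kappa$, with the following property. For every $\mb g\in\R^r$ there is a power series
$$\mPhi(\mb z)=\sum_\alpha\mPhi_\alpha\mb z^\alpha,\qquad\mPhi_\alpha\in\R^{n\times d},\qquad\|\mPhi_\alpha\|_F\le2\cdot4^{-|\alpha|},$$
such that every $t$ with $\|\bmu_t-\mb g\|_{\max}\le h$ satisfies
\begin{equation}\label{eq:main}
\Delta\Big(\mY_t,\ \mPhi\Big(\frac{\bmu_t-\mb g}{h}\Big)\Big)\le C\|\mb e_t\|.
\end{equation}
The same holds after any orthogonal transformation of the mirror.
\end{theorem}

When $\eps=0$, the latent positions are thus exactly a piecewise analytic function of the mirror, up to the unavoidable rotations. Any finite data set can of course be interpolated by a polynomial. The content of the theorem is that the size of the pieces and the bounds on the coefficients do not deteriorate as $n$ and $T$ grow. Truncating the series gives a common subspace.

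\begin{theorem}\label{thm:subspace}
Suppose that (C1) holds.
\begin{enumerate}
\item[(a)] If (C2) holds, then for every integer $k\ge1$ there is a projector $\mPi$ of rank at most $Ck^r$ such that
$$\|(\mI-\mPi)\mY_t\|_F\le C\big(\|\mb e_t\|+2^{-k}\big)\quad\text{for all }t.$$
\item[(b)] Suppose instead that $\sum_{j\ge i}\mb a_t(j)^2\le M_0\,i^{-2\beta}$ for all $t,i\in[T]$. Then for every $\beta'\in(0,\beta)$ and $R\ge1$ there is a projector $\mPi$ of rank at most $R$ such that
$$\|(\mI-\mPi)\mY_t\|_F\le C'R^{-\beta'}\quad\text{for all }t,$$
where $C'$ depends only on $d,\kappa,M_0,\beta,\beta'$.
\end{enumerate}
\end{theorem}

We have $\|\mb P_t-\mPi\mb P_t\mPi\|_F\le2n\rho\,\|(\mI-\mPi)\mY_t\|_F$. Writing $\mPi=\mb U\mb U^\top$, the theorem therefore says that $\mb P_t\approx\mb U\mb R_t\mb U^\top$, which is the COSIE form. In part (b) no exponent larger than $\beta$ is possible in general. Indeed, for $d=1$ we may take $\mY_t\ge0$, and then $\mb B/\rho$ is the centered Gram matrix of the $\mY_t$.

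\begin{remark}[The choice of distance matters]
Both theorems fail for the spectral norm Procrustes distance underlying \cite{athreya}. Let $\mX_t$ have two nonnegative columns $\mb x_t,\mb y_t$, supported on fixed disjoint sets, with $\|\mb y_t\|\ge\|\mb x_t\|$ and $\|\mb y_s-\mb y_t\|\le\|\mb x_s-\mb x_t\|$. For every $\mO\in\mathcal O_2$, the first column of $\mX_s\mO-\mX_t$ has norm at least $\|\mb x_s-\mb x_t\|$. For $\mO=\mI$ the spectral norm equals this value. So $\mb x_t$ alone determines the mirror, and $\mb y_t$ may be any $1$-Lipschitz function of it that meets these constraints. The rigidity is specific to the Frobenius distance used in \cite{zheng}.
\end{remark}

\subsection{Theoretical results for estimation and clustering}

We measure the error in the latent positions by $\mathcal L$, and the noise level by $\eta$, where
$$\mathcal L(\hat\mX,\mX)=\frac1{Tn\rho}\sum_t\Delta^2(\hat\mX_t,\mX_t),\qquad\eta^2=\frac1{Tn\rho}+\frac1{n^2\rho}.$$

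\begin{theorem}\label{thm:upper}
Suppose that (C1) and (C2) hold and that $T\le n^\ell$ for a fixed $\ell$. With high probability, the output of Algorithm~\ref{alg} satisfies
\begin{align*}
\mathcal L(\hat\mX,\mX)&\le(\log n)^C(\eta^2+\eps^2),\\
T^{-1/2}\Delta(\hat{\mb M},\mb M)&\le(\log n)^C\sqrt\rho\,\big(\eta+\sqrt{\eta\eps}+\eps^2\big).
\end{align*}
\end{theorem}

There is no lower bound on the degree of a snapshot. The term $1/(Tn\rho)$ is the error for a static network observed $T$ times. The term $1/(n^2\rho)$ is the error for one unknown scalar per snapshot. The dimension $r$ affects only the logarithmic factor. For $\eps=0$ the error of the mirror is $(nT)^{-1/2}+n^{-1}$ up to logarithms. In the same regime, Proposition~1 of \cite{zheng} gives $n^{-1/2}$ and requires $n\rho\gg\log n$.

\begin{theorem}\label{thm:lower}
There are $\kappa_0,c_0>0$, depending only on $d$ and $r$, such that for all $\kappa\le\kappa_0$, $n\ge r+d$, $T\ge r+1$, $\rho\in(0,1]$ and $\bar\eps\ge0$,
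$$\inf_{\hat\mX}\ \sup_{\mX}\ \mathbb E\,\mathcal L(\hat\mX,\mX)\ \ge\ c_0\min\Big\{1,\ \frac1{n\rho},\ \eta^2+\bar\eps^2\Big\}.$$
The supremum is over all networks that satisfy (C1), (C2) and $\eps\le\bar\eps$. For $T\le n^\ell$ and large $n$, the bound is attained in polynomial time up to a factor $(\log n)^C$.
\end{theorem}

So the residual, which is a sum of discarded eigenvalues, determines how much can be gained by pooling snapshots. If $\bar\eps^2\ge1/(n\rho)$, embedding each snapshot separately is optimal up to logarithms. Otherwise mirror regression is. Our last result locates the sparsity threshold for clustering.

\begin{theorem}\label{thm:cluster}
\begin{enumerate}
\item[(a)] Suppose that all $m$ networks satisfy (C1), (C2) and $\eps\le\bar\eps$, where $\bar\eps^2\le\kappa/2$, and that $m,T\le n^\ell$. If
$$c\ge(\log n)^C\sqrt\rho\,\big(\eta+\sqrt{\eta\bar\eps}+\bar\eps^2\big),$$
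then the procedure of Section~\ref{sec:alg} recovers the clusters exactly with high probability.
\item[(b)] Let $n$ and $T$ be even and let $Tn\rho\le1$. Take $m=3$, $K=2$, $d=2$, $r=1$, $\kappa=1/256$ and $c=\sqrt\rho/16$. For every clustering method there are networks with exact mirrors, satisfying (C1) and (C2), on which it succeeds with probability at most $\frac12+\frac12\sqrt{Tn\rho/2}$.
\end{enumerate}
\end{theorem}

Suppose that the mirrors differ by a constant fraction of their size, so that $c\asymp\sqrt\rho$, and that $\bar\eps\le(\log n)^{-C}$. Then part (a) applies once $n\rho\ge(\log n)^C/\min\{T,n\}$. For $T\le n$, part (b) shows that this is optimal up to the logarithmic factor.

\section{Conclusion and Discussion}\label{sec:disc}

A low-dimensional mirror forces the latent positions to be nearly a piecewise analytic function of it. Networks with a mirror are therefore approximate common subspace models. They can be estimated and clustered as soon as the degree accumulated over time and the number of edges per snapshot both exceed a power of $\log n$.

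Several questions remain. We do not know whether an exact mirror forces an exact common subspace of dimension bounded in terms of $d,r,\kappa$. We have shown that the rate for the latent positions and the sparsity threshold are optimal, but we make no such claim for the error of the mirror or for the separation $c$. Finally, our constants are large and the algorithm takes $\kappa$ and $\rho$ as inputs. We have not tested it numerically, and a practical version would need a data-driven choice of the features.

\begin{thebibliography}{99}\small
\bibitem{arroyo} J.~Arroyo, A.~Athreya, J.~Cape, G.~Chen, C.~E. Priebe and J.~T. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{athreya} A.~Athreya, Z.~Lubberts, Y.~Park and C.~E. Priebe. Euclidean mirrors and dynamics in network time series. arXiv:2205.06877.
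\bibitem{baum} M.~Baum, A.~Acharyya, T.~Chen, A.~Athreya, Y.~Park, F.~Sanna Passino, C.~E. Priebe and Z.~Lubberts. Recovering manifold structure in LLM responses through a joint Euclidean mirror. arXiv:2604.07011.
\bibitem{bhatia} R.~Bhatia, T.~Jain and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37, 2019.
\bibitem{bhatt} S.~Bhattacharyya and S.~Chatterjee. Spectral clustering for multiple sparse networks: I. arXiv:1805.10594.
\bibitem{blum} B.~Blum-Smith, H.~Derksen, D.~G. Mixon, Y.~Qaddura and B.~Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
\bibitem{chen24} T.~Chen, Z.~Lubberts, A.~Athreya, Y.~Park and C.~E. Priebe. Euclidean mirrors and first-order changepoints in network time series. arXiv:2405.11111.
\bibitem{chen26} T.~Chen et al. Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072.
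\bibitem{cohen} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36, 2016.
\bibitem{diaconis} P.~Diaconis, S.~Goel and S.~Holmes. Horseshoes in multidimensional scaling and local kernel methods. \emph{Ann. Appl. Stat.} 2, 2008.
\bibitem{douglas} R.~G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.} 17, 1966.
\bibitem{ezoe} H.~Ezoe and R.~Hisano. Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589.
\bibitem{hastie} T.~Hastie and W.~Stuetzle. Principal curves. \emph{J. Amer. Statist. Assoc.} 84, 1989.
\bibitem{jain} P.~Jain, P.~Netrapalli and S.~Sanghavi. Low-rank matrix completion using alternating minimization. \emph{STOC}, 2013.
\bibitem{jones} A.~Jones and P.~Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455.
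\bibitem{keriven} N.~Keriven and S.~Vaiter. Sparse and smooth: improved guarantees for spectral clustering in the dynamic stochastic block model. arXiv:2002.02892.
\bibitem{lang} U.~Lang and V.~Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. \emph{Geom. Funct. Anal.} 7, 1997.
\bibitem{lei} J.~Lei, A.~R. Zhang and Z.~Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
\bibitem{pensky} M.~Pensky. Dynamic network models and graphon estimation. \emph{Ann. Statist.} 47, 2019.
\bibitem{powers} R.~T. Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16, 1970.
\bibitem{sturm} K.-T. Sturm. Metric spaces of lower bounded curvature. \emph{Expo. Math.} 17, 1999.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
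\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016.
\bibitem{udell} M.~Udell and A.~Townsend. Why are big data matrices approximately low rank? \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{yokota} T.~Yokota. A rigidity theorem in Alexandrov spaces with lower curvature bound. \emph{Math. Ann.} 353, 2012.
\bibitem{zheng} R.~Zheng, A.~Athreya, M.~Zlatic, M.~Clayton and C.~E. Priebe. Dynamic networks clustering via mirror distance. arXiv:2412.19012.
\end{thebibliography}

\newpage
\begin{center}{\LARGE Supplementary Material}\end{center}
\appendix

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:analytic}}

Let $b$ and $\iota$ be as in Lemma~\ref{lem:core} below, and put $h=1/(20b\sqrt r)$. Let
$$S=\{t:\ \|\bmu_t-\mb g\|_{\max}\le h,\ \|\mb e_t\|\le h\}.$$
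For any series with the stated coefficient bounds, the left side of Eq.~\eqref{eq:main} is at most $1+2(4/3)^r$. So Eq.~\eqref{eq:main} is automatic when $\|\mb e_t\|>h$, and we need only treat $t\in S$. If $S$ is empty, take $\mPhi=\mb0$.

Otherwise choose $o\in S$ to minimize $\|\mb e_o\|$. For $t\in S$ we have $\|\mb a_t-\mb a_o\|\le2h\sqrt{r+1}\le1/(4b)$. Let $\mathcal T$ be the map that Lemma~\ref{lem:core} gives for $o$, and define
$$\mPhi(\mb z)=\mY_o+\mathcal T\iota\big((\mb g+h\mb z-\bmu_o,\ \mb0)\big).$$
For $\mb z\in\mathbb C^r$ with $\|\mb z\|_{\max}\le4$, the argument of $\iota$ has norm at most $5h\sqrt r=1/(4b)$. On the complex ball of that radius, $\iota$ is holomorphic, has norm at most $1$, and is Lipschitz with constant $\sqrt2\sum_{j\ge1}j4^{1-j}\le3$. Complexifying $\mathcal T$ does not change its norm. Hence $\|\mPhi\|_F\le2$ on the polydisc of radius $4$, and Cauchy's estimates give $\|\mPhi_\alpha\|_F\le2\cdot4^{-|\alpha|}$.

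For $t\in S$, the left side of Eq.~\eqref{eq:main} is at most
$$\big\|\iota\big((\bmu_t-\bmu_o,\mb e_t-\mb e_o)\big)-\iota\big((\bmu_t-\bmu_o,\mb0)\big)\big\|\le3\|\mb e_t-\mb e_o\|\le6\|\mb e_t\|.$$
The proof of Lemma~\ref{lem:core} uses the $\mb a_t$ only through their pairwise distances. So the argument also applies after an orthogonal transformation of the mirror.
\hfill$\square$

\begin{lemma}\label{lem:core}
Suppose that (C1) holds. There is $b\ge1$, depending only on $d$ and $\kappa$, with the following property. Let $\mathcal F$ be the Hilbert space $\bigoplus_{j\ge1}(\R^T)^{\otimes j}$, and let
$$\iota(\mb x)=\big(\sqrt2\,b^{j-1}\mb x^{\otimes j}\big)_{j\ge1}\in\mathcal F\qquad\text{for }\|\mb x\|<1/b.$$
For every $o\in[T]$ there is a linear map $\mathcal T:\mathcal F\to(\R^{n\times d},\|\cdot\|_F)$ of norm at most $1$ such that
$$\Delta\big(\mY_t,\ \mY_o+\mathcal T\iota(\mb a_t-\mb a_o)\big)=0\quad\text{whenever }\|\mb a_t-\mb a_o\|\le1/(4b).$$
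\end{lemma}

\begin{proof}
Let $C_0$ be the constant of Lemma~\ref{lem:curv}, and put $b^2=8C_0$. Let $S$ now be the set of $t$ with $\|\mb a_t-\mb a_o\|\le1/(4b)$.

We have $\mb D_{s,t}^2=\mb B_{s,s}+\mb B_{t,t}-2\mb B_{s,t}$. Splitting $\mb B/\rho$ into its positive and negative parts gives vectors $\mb w_t$ with
\begin{equation}\label{eq:pseudo}
\Delta^2(\mY_s,\mY_t)=\|\mb a_s-\mb a_t\|^2-\|\mb w_s-\mb w_t\|^2.
\end{equation}
Rotate each $\mY_t$ so that it is optimally aligned with $\mY_o$, and put $\mV_t=\mY_t-\mY_o$. Then $\mY_o^\top\mV_t$ is symmetric, and
\begin{equation}\label{eq:Vnorm}
\|\mV_t\|_F^2=\|\mb a_t-\mb a_o\|^2-\|\mb w_t-\mb w_o\|^2\le\|\mb a_t-\mb a_o\|^2\le\frac1{128C_0}\qquad\text{for }t\in S.
\end{equation}
Define three symmetric matrices indexed by $S$:
$$\mG_{s,t}=\tr(\mV_s^\top\mV_t),\qquad
\mb K_{s,t}=\langle\mb a_s-\mb a_o,\mb a_t-\mb a_o\rangle,\qquad
\mb N_{s,t}=\|\mY_s^\top\mY_t\|_*-\tr(\mY_s^\top\mY_t).$$
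By Eq.~\eqref{eq:Delta}, $\Delta^2(\mY_s,\mY_t)=\|\mV_s-\mV_t\|_F^2-2\mb N_{s,t}$. Comparing with Eq.~\eqref{eq:pseudo} and using the identity in Eq.~\eqref{eq:Vnorm}, we find
$$\mG_{s,t}+\mb N_{s,t}=\mb K_{s,t}-\langle\mb w_s-\mb w_o,\mb w_t-\mb w_o\rangle.$$
Thus $\mG\preceq\mb K-\mb N$, and Lemma~\ref{lem:curv} gives
$$C_0\mG\preceq C_0\mb K+\sum_{j\ge2}(C_0\mG)^{\circ j}.$$
The entries of $C_0\mG$ and $C_0\mb K$ are at most $1/128$ in modulus. By Lemma~\ref{lem:major},
$$\mG\preceq2\sum_{j\ge1}b^{2(j-1)}\mb K^{\circ j}.$$
The right side is the Gram matrix of the vectors $\iota(\mb a_t-\mb a_o)$. Therefore
$$\sum_{t\in S}x_t\,\iota(\mb a_t-\mb a_o)\ \longmapsto\ \sum_{t\in S}x_t\mV_t$$
is a well-defined linear map of norm at most $1$ on their span. Extend it by zero on the orthogonal complement.
\end{proof}

The next lemma says that the failure of simultaneous alignment involves only tensor powers of order at least two.

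\begin{lemma}\label{lem:curv}
There is $C_0\ge1$, depending only on $d$ and $\kappa$, with the following property. Suppose that $\|\mY_o\|_F\le1$ and $\mSig:=\mY_o^\top\mY_o\succeq\kappa\mI$. Let $\mY_t=\mY_o+\mV_t$ be finitely many matrices such that $\mY_o^\top\mV_t$ is symmetric and $C_0\|\mV_t\|_F^2\le1/8$. Then the matrices $\mG$ and $\mb N$ defined above satisfy
$$-\mb N\preceq\sum_{j\ge2}C_0^{j-1}\mG^{\circ j}.$$
\end{lemma}

\begin{proof}
For a complex $d\times d$ matrix $\mb Z$, put $\phi(\mb Z)=\tr(\mb Z^\top\mb Z)^{1/2}-\tr\mb Z$. Here the transpose is taken without conjugation, and the square root is the principal one. The function $\phi$ is holomorphic near the compact set of real symmetric matrices between $\kappa\mI$ and $\mI$, and it vanishes on that set. So there is $\tau\in(0,1]$, depending only on $d$ and $\kappa$, such that $\phi$ is holomorphic and bounded by $1$ on $\{\|\mb Z-\mSig\|_{\max}\le3\tau\}$.

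Let $\operatorname{sym}$ denote the symmetric part, and consider
$$\varphi(\mb Z_1,\mb Z_2,\mb Z_3)=\phi(\mSig+\operatorname{sym}\mb Z_1+\operatorname{sym}\mb Z_2+\mb Z_3)$$
on the polydisc of radius $\tau$ in $3d^2$ variables. For real $\mb Z$ we have $\phi(\mb Z)=\|\mb Z\|_*-\tr\mb Z\ge0$, with equality at every positive definite matrix. Hence $\phi$ and its gradient both vanish at such matrices. It follows that every monomial in the Taylor series of $\varphi$ has degree at least $2$ in $\mb Z_3$. There are at most $d^{2(i+i'+l)}$ monomials with degrees $(i,i',l)$ in $(\mb Z_1,\mb Z_2,\mb Z_3)$. By Cauchy's estimates, each has a coefficient of modulus at most $\tau^{-(i+i'+l)}$.

Put $\varrho=2d^2/\tau$ and $C_0=4\varrho^4$. Then $\|\mV_t\|_F<1/\varrho<\tau$, and the symmetry of $\mY_o^\top\mV_t$ gives
$$\mb N_{s,t}=\varphi(\mV_s^\top\mY_o,\ \mY_o^\top\mV_t,\ \mV_s^\top\mV_t).$$
Fix a real vector $\mb x$, and put
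$$g_j=\Big\|\sum_tx_t\mV_t^{\otimes j}\Big\|_F=(\mb x^\top\mG^{\circ j}\mb x)^{1/2}.$$
An entry of $\mV_s^\top\mY_o$ is a linear functional of $\mV_s$ of norm at most $1$, and likewise for $\mY_o^\top\mV_t$. An entry of $\mV_s^\top\mV_t$ is the inner product of a column of $\mV_s$ with a column of $\mV_t$, and selecting a column is a linear map of norm $1$. A monomial with degrees $(i,i',l)$ therefore takes the value
$$\big\langle\mathcal A(\mV_s^{\otimes(i+l)}),\ \mathcal A'(\mV_t^{\otimes(i'+l)})\big\rangle,$$
where $\mathcal A$ and $\mathcal A'$ are tensor products of these maps, with values in $(\R^n)^{\otimes l}$. They have norm at most $1$. After multiplying by $x_sx_t$ and summing over $s,t$, the monomial is at most $g_{i+l}\,g_{i'+l}$ in modulus. Since $\varrho\ge2$,
$$|\mb x^\top\mb N\mb x|\le\sum_{i,i'\ge0,\ l\ge2}\varrho^{i+i'+l}g_{i+l}\,g_{i'+l}
\le\Big(\sum_{j\ge2}\varrho^jg_j\Big)^2\le\sum_{j\ge2}(2\varrho^2)^jg_j^2.$$
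The last step is the Cauchy--Schwarz inequality. Finally, $(2\varrho^2)^j\le C_0^{j-1}$ for $j\ge2$.
\end{proof}

\begin{lemma}\label{lem:major}
Let $\mG$ and $\mb K$ be positive semidefinite, with entries of modulus less than $1/8$. If $\mG\preceq\mb K+\sum_{j\ge2}\mG^{\circ j}$, then $\mG\preceq\frac14\sum_{j\ge1}8^j\mb K^{\circ j}$.
\end{lemma}

\begin{proof}
For complex $a$ with $|a|\le1/8$, the map $x\mapsto a+\sum_{j\ge2}x^j$ sends the disc $|x|\le1/4$ into itself. Its derivative there has modulus at most $7/9$. So its iterates converge, uniformly in $a$, to a unique fixed point $\psi(a)$. The function $\psi$ is holomorphic, has real Taylor coefficients $\psi_j$, and satisfies $\psi(0)=0$ and $|\psi|\le1/4$. Hence $|\psi_j|\le8^j/4$.

Define $\mG_0=\mG$ and $\mG_{i+1}=\mb K+\sum_{j\ge2}\mG_i^{\circ j}$. Each entry of $\mG_i$ follows the iteration above, so $\mG_i\to\sum_j\psi_j\mb K^{\circ j}$. By the Schur product theorem, entrywise powers preserve the order between positive semidefinite matrices. Since $\mG_0\preceq\mG_1$, induction gives $\mG_i\preceq\mG_{i+1}$ for all $i$. Therefore $\mG\preceq\sum_j\psi_j\mb K^{\circ j}\preceq\frac14\sum_j8^j\mb K^{\circ j}$.
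\end{proof}

\subsection{Proof of Theorem~\ref{thm:subspace}}

(a) Put $\mb F_{s,t}=\|\mY_s^\top\mY_t\|_*\in[0,1]$. By Eq.~\eqref{eq:Delta}, $\mb B=\rho\,\mb J\mb F\mb J$. For $j\le r$ we have $\mb J\mb u_j=\mb u_j$, so $\bmu_t(j)=(\lambda_j^+/\rho)^{-1/2}(\mb J\mb F\mb u_j)(t)$. The entries of $\mb J\mb F$ lie in $[-1,1]$. Hence (C2) gives
\begin{equation}\label{eq:bounded}
\|\bmu_t\|\le\sqrt{r/\kappa}.
\end{equation}
Apply Theorem~\ref{thm:analytic} at every point of the grid $\mathcal G$ of Section~\ref{sec:alg}. By Eq.~\eqref{eq:bounded}, the corresponding cubes cover all the $\bmu_t$. Let $\mPi$ project onto the span of the columns of all the resulting coefficients with $|\alpha|\le k$. Its rank is at most $d|\mathcal G|\binom{k+r}{r}\le Ck^r$. The omitted terms have total norm at most $2\sum_{|\alpha|>k}4^{-|\alpha|}\le2^{r+1-k}$. The claim follows from Eq.~\eqref{eq:main}.

(b) Choose $\gamma\in(\beta',\beta)$ and put $s=\gamma/\beta'>1$. Choose $H\ge1$ with $\sum_{j\ge1}(Hj)^{-s}\le1/2$, and define $\|\mb x\|_w^2=\sum_j(Hj)^{2\gamma}x_j^2\ge\|\mb x\|^2$. Summing the hypothesis over dyadic blocks gives
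$$\sum_{j\ge i}(Hj)^{2\gamma}\mb a_t(j)^2\le C'i^{-2(\beta-\gamma)}.$$
So all the $\mb a_t$ lie in a set of sequences that is totally bounded for $\|\cdot\|_w$ and does not depend on $n$ or $T$. We can therefore split $[T]$ into at most $C'$ classes of $\|\cdot\|_w$-diameter at most $1/(4b)$.

In each class choose a time point $o$ and apply Lemma~\ref{lem:core}. The standard basis of $\mathcal F$ is indexed by tuples $(j_1,\dots,j_l)$ with $l\ge1$. Given $N\ge1$, retain the tuples with $\prod_i(Hj_i)\le N$. Their number is at most
$$N^s\sum_{l\ge1}\Big(\sum_j(Hj)^{-s}\Big)^l\le N^s.$$
For $t$ in the class, the remaining coordinates of $\iota(\mb a_t-\mb a_o)$ have squared norm at most
$$N^{-2\gamma}\sum_{l\ge1}2b^{2(l-1)}\|\mb a_t-\mb a_o\|_w^{2l}\le N^{-2\gamma}.$$
Over all classes, take the span of the columns of $\mY_o$ and of the images under $\mathcal T$ of the retained basis vectors. It has dimension at most $C'N^s$ and error at most $N^{-\gamma}=(N^s)^{-\beta'}$. This proves the claim for $R\ge C'$. For smaller $R$, take $\mPi=\mb0$ and enlarge $C'$.
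\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

We write $\Lambda$ for a quantity $(\log n)^C$ that may change from line to line. The output always satisfies $\mathcal L\le4$ and $T^{-1/2}\Delta(\hat{\mb M},\mb M)\le2\sqrt{r\rho}$. We may therefore assume that $\eta+\eps$ is smaller than any prescribed negative power of $\log n$. In particular, $Tn\rho\ge1$ and $\eps^2\le\kappa/2$. Note also that $2^{-k}\le1/n\le\eta$.

We use two known inequalities for matrices of the same size with $d$ columns:
\begin{equation}\label{eq:proc}
\Delta(\mY,\mY')\le\frac{2\|\mY\mY^\top-\mY'\mY'^\top\|_F}{\sigma_d(\mY')},\qquad
\Delta^2(\mY,\mY')\le\|\mY\mY^\top-\mY'\mY'^\top\|_*.
\end{equation}
The first follows from Lemma~5.4 of \cite{tu}. For the second, put $\mQ=\mY\mY^\top$ and $\mQ'=\mY'\mY'^\top$. Then Eq.~\eqref{eq:Delta} and the inequality of \cite{powers} give $\Delta^2\le\|\mQ^{1/2}-\mQ'^{1/2}\|_F^2\le\|\mQ-\mQ'\|_*$. We also use the following consequence of Weyl's inequality. If $\mPi$ projects onto the $R$ leading left singular vectors of $\hat{\mb S}$, then
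\begin{equation}\label{eq:weyl}
\|(\mI-\mPi)\mb S\|\le\sigma_{R+1}(\mb S)+2\|\hat{\mb S}-\mb S\|.
\end{equation}

Put $\mQ_t=\mY_t\mY_t^\top$, and write
$$\mb A_t^{[l]}=\mQ_t+\mb H_t^{[l]}+\mb E_t^{[l]},$$
where $\mQ_t+\mb H_t^{[l]}$ is the conditional mean given the labels. Given the labels, the arrays $\mb E^{[l]}$ are independent. Each step of the algorithm uses a new value of $l$. So Lemma~\ref{lem:noise}(b) and (c) apply in each step, conditionally on the earlier ones, while Lemma~\ref{lem:noise}(a) holds uniformly. Only polylogarithmically many applications are needed, so all the bounds below hold together with high probability. Define
$$\zeta_j^2=\frac1T\sum_t\|(\mI-\mPi_j)\mY_t\|_F^2.$$

\emph{Step 1.} Let $\mSig=T^{-1}\sum_t\mQ_t$. Lemma~\ref{lem:noise}(a) and (b), with $\mb x=T^{-1/2}\mb1$, give $\|T^{-1}\sum_t\mb A_t^{[0]}-\mSig\|\le\Lambda\eta$. The projector in the proof of Theorem~\ref{thm:subspace}(a) has rank at most $R$, so $\sum_{i>R}\lambda_i(\mSig)\le C(\eps+\eta)^2$. By interlacing and Eq.~\eqref{eq:weyl},
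\begin{equation}\label{eq:init}
\zeta_0^2=\tr\big[(\mI-\mPi_0)\mSig(\mI-\mPi_0)\big]\le R\|(\mI-\mPi_0)\mSig\|+\sum_{i>R}\lambda_i(\mSig)\le\Lambda(\eta+\eps).
\end{equation}

\emph{Step 2(a).} Fix a round $j$ and drop the superscript $[2j+1]$. Put
$$z_t=\|(\mI-\mPi_j)\mY_t\|_F,\qquad
\nu_t=\min\{1,\|\mPi_j(\mb H_t+\mb E_t)\mPi_j\|_F\},\qquad
\xi_t=\Delta(\hat\mY_t,\mPi_j\mY_t).$$
Apply Lemma~\ref{lem:noise}(a) and (c) to all pairs from an orthonormal basis of the range of $\mPi_j$. This gives $T^{-1}\sum_t\nu_t^2\le\Lambda\eta^2$.

By the definition of $\tilde\mY_t$,
$$\|\tilde\mY_t\tilde\mY_t^\top-\mPi_j\mQ_t\mPi_j\|_F\le2\|\mPi_j(\mb H_t+\mb E_t)\mPi_j\|_F.$$
Passing from $\tilde\mY_t$ to $\hat\mY_t$ is the projection onto a ball that contains every rotation of $\mPi_j\mY_t$. It does not increase the distance, and it ensures $\xi_t\le2$. If $z_t\le\sqrt\kappa/2$, then $\sigma_d(\mPi_j\mY_t)\ge\sqrt\kappa/2$, and the first inequality in Eq.~\eqref{eq:proc} gives $\xi_t\le C\nu_t$. Otherwise the second gives $\xi_t^2\le C\nu_t\le C\nu_tz_t$. Hence
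\begin{equation}\label{eq:theta}
\theta_j^2:=\frac1T\sum_t\xi_t^2\le\Lambda\eta(\eta+\zeta_j).
\end{equation}

Let $\hat{\mb F}_{s,t}=\|\hat\mY_s^\top\hat\mY_t\|_*$. The nuclear norm of a product is at most the product of the Frobenius norms. In particular $\|\mY_s^\top(\mI-\mPi_j)\mY_t\|_*\le z_sz_t$, and so
$$|\hat{\mb F}_{s,t}-\mb F_{s,t}|\le\xi_s+\xi_t+z_sz_t,\qquad
\|\mb J\hat{\mb F}\mb J-\mb J\mb F\mb J\|_F\le T(2\theta_j+\zeta_j^2).$$
We claim that
\begin{equation}\label{eq:omega}
\omega_j:=\min_{\mO\in\mathcal O_r}\Big(\frac1T\sum_t\|\hat\bmu_t-\mO\bmu_t\|^2\Big)^{1/2}\le C(\theta_j+\zeta_j^2).
\end{equation}
Since $\omega_j\le2\sqrt r$, we may assume that $2\theta_j+\zeta_j^2\le\kappa/10$. Let $\chi(x)$ equal $0$ for $x\le0.6\kappa T$, equal $x$ for $x\ge0.9\kappa T$, and be linear in between. The $r$th eigenvalue of $\mb J\mb F\mb J$ is at least $\kappa T$, and the next is at most $\eps^2T\le\kappa T/2$. So the Gram matrices of the $\bmu_t$ and of the $\hat\bmu_t$ are $\chi(\mb J\mb F\mb J)$ and $\chi(\mb J\hat{\mb F}\mb J)$. The function $\chi$ is $3$-Lipschitz. Expanding in the two eigenbases shows that it is also $3$-Lipschitz on symmetric matrices in Frobenius norm. The first inequality in Eq.~\eqref{eq:proc}, with $r$ in place of $d$, now gives Eq.~\eqref{eq:omega}.

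\emph{Step 2(b).} Take the matrices $\mGam_i$ of Lemma~\ref{lem:approx} for the minimizing $\mO$ in Eq.~\eqref{eq:omega}, and put $\mQ_t^\circ=\sum_i\mb L_{t,i}\mGam_i$. Then
\begin{equation}\label{eq:Qcirc}
\sum_t\|\mQ_t-\mQ_t^\circ\|_F^2\le CT(\omega_j+\eps+\eta)^2.
\end{equation}
For a sequence $\mb W=(\mb W_t)$, let $\mathcal Z(\mb W)=[\sum_t\mb Z_{t,1}\mb W_t,\dots,\sum_t\mb Z_{t,p}\mb W_t]$. Since $\|\mb Z\|\le1$, we have $\|\mathcal Z(\mb W)\|_F^2\le\sum_t\|\mb W_t\|_F^2$. Each row of $\mb L$ has squared norm at most $\sum_\alpha4^{-|\alpha|}\le C$, so $\|\mb Z\|_{\max}\le C\sqrt{n\rho}$. Apply Lemma~\ref{lem:noise}(a) and (b) to the columns of $\mb Z$. Together with Eq.~\eqref{eq:Qcirc}, this gives
$$\|\mathcal Z(\mb A^{[2j+2]})-\mathcal Z(\mQ^\circ)\|\le\Lambda\sqrt T(\omega_j+\eps+\eta).$$
The matrix $\mathcal Z(\mQ^\circ)$ has rank at most $R$. By Eq.~\eqref{eq:weyl}, the same bound therefore holds for $\|(\mI-\mPi_{j+1})\mathcal Z(\mQ^\circ)\|_F$, with a larger $\Lambda$.

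For $x\ge0$ and $\lambda>0$ we have $x\le x^2/(x+\lambda)+\lambda$. It follows that
$$\|\mb L\mb y\|^2\le\|\mb Z^\top\mb L\mb y\|^2+(n\rho)^{-1}\|\mb y\|^2\quad\text{for all }\mb y\in\R^p.$$
Apply this with $y_i$ equal to the $(u,v)$ entry of $(\mI-\mPi_{j+1})\mGam_i$, and sum over $u$ and $v$. We obtain
$$\sum_t\|(\mI-\mPi_{j+1})\mQ_t^\circ\|_F^2\le\|(\mI-\mPi_{j+1})\mathcal Z(\mQ^\circ)\|_F^2+\frac C{n\rho}\le\Lambda T(\omega_j+\eps+\eta)^2.$$
Also $\|(\mI-\mPi_{j+1})\mQ_t\|_F\ge\sqrt\kappa\,\|(\mI-\mPi_{j+1})\mY_t\|_F$. Using Eq.~\eqref{eq:Qcirc} once more, we conclude that
\begin{equation}\label{eq:next}
\zeta_{j+1}\le\Lambda(\omega_j+\eps+\eta).
\end{equation}

\emph{The recursion.} By Eqs.~\eqref{eq:init}, \eqref{eq:theta}, \eqref{eq:omega} and \eqref{eq:next}, there is a single $\Lambda\ge1$, which we now fix, such that for all $j<k$,
$$\zeta_0^2\le\Lambda(\eta+\eps),\qquad\zeta_{j+1}\le\Lambda\big(\zeta_j^2+\sqrt{\eta\zeta_j}+\eta+\eps\big).$$
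We may assume that $\eta+\eps\le1/(16\Lambda^3)$, so that $\zeta_0\le1/(4\Lambda)$. We have $\Lambda\sqrt{\eta\zeta_j}\le\zeta_j/4+\Lambda^2\eta$. Thus $\zeta_j\le1/(4\Lambda)$ implies
$$\zeta_{j+1}\le\zeta_j/2+2\Lambda^2(\eta+\eps)\le1/(4\Lambda).$$
By induction, $\zeta_k\le2^{-k}+4\Lambda^2(\eta+\eps)$. Finally, $\mathcal L^{1/2}\le\theta_k+\zeta_k$ and $T^{-1/2}\Delta(\hat{\mb M},\mb M)=\sqrt\rho\,\omega_k$. Both claims now follow from Eqs.~\eqref{eq:theta} and \eqref{eq:omega}.
\hfill$\square$

\begin{lemma}\label{lem:approx}
Suppose that (C1) and (C2) hold, and let $\mO\in\mathcal O_r$. There are $\mGam_1,\dots,\mGam_p\in\R^{n\times n}$ with $\sum_i\|\mGam_i\|_F^2\le C$, whose columns lie in one subspace of dimension at most $R$, such that
$$\Big\|\mQ_t-\sum_if_i(\mb x)\mGam_i\Big\|_F\le C\big(\|\mb x-\mO\bmu_t\|+\|\mb e_t\|+2^{-k}\big)\quad\text{for all }t\in[T],\ \mb x\in\R^r.$$
\end{lemma}

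\begin{proof}
For $\mb g\in\mathcal G$, let $\mPhi_{\mb g}$ be the series of Theorem~\ref{thm:analytic} for the mirror $\mO\bmu_t$. Write $\mPhi_{\mb g}(\mb z)\mPhi_{\mb g}(\mb z)^\top=\sum_\alpha\mGam_{\mb g,\alpha}\mb z^\alpha$, and assign $\mGam_{\mb g,\alpha}$ to the feature $f_{\mb g,\alpha}$. Then
$$\|\mGam_{\mb g,\alpha}\|_F\le4^{1-|\alpha|}\prod_i(\alpha_i+1)\le C3^{-|\alpha|}.$$
For $|\alpha|\le k$, the columns of $\mGam_{\mb g,\alpha}$ lie in the span of the columns of the coefficients of $\mPhi_{\mb g}$ of degree at most $k$. Over all $\mb g$, these span at most $dp=R$ dimensions.

The left side of the claimed inequality is always at most $C$, so we may assume that $\|\mb x-\mO\bmu_t\|\le h/2$. Then $\mb g=\mb g(\mb x)$ satisfies $\|\mO\bmu_t-\mb g\|_{\max}\le h$, and $\mb g\in\mathcal G$ by Eq.~\eqref{eq:bounded}. By Eq.~\eqref{eq:main}, the value of $\mPhi_{\mb g}\mPhi_{\mb g}^\top$ at $(\mO\bmu_t-\mb g)/h$ is within $C\|\mb e_t\|$ of $\mQ_t$. On $[-1,1]^r$ this series is $C$-Lipschitz, and it differs from its truncation at degree $k$ by at most $C2^{-k}$.
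\end{proof}

\begin{lemma}\label{lem:noise}
Fix $l$ and drop it from the notation. Each of the following holds with high probability. In (b) and (c) this is true conditionally on any labels, uniformly in the fixed vectors.
\begin{enumerate}
\item[(a)] $\sum_t(\mb u^\top\mb H_t\mb v)^2\le\Lambda T\eta^2$ simultaneously for all unit vectors $\mb u,\mb v$. Equivalently, $\|\sum_tx_t\mb H_t\|\le\Lambda\sqrt T\eta$ for all $\|\mb x\|\le1$.
\item[(b)] For fixed $\mb x$ with $\|\mb x\|\le1$ and $\|\mb x\|_{\max}\le C\sqrt{n\rho}$, we have $\|\sum_tx_t\mb E_t\|\le\Lambda\sqrt T\eta$.
\item[(c)] For fixed unit vectors $\mb u,\mb v$, we have $\sum_t\min\{1,(\mb u^\top\mb E_t\mb v)^2\}\le\Lambda T\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The diagonal of $\mb H_t$ contributes at most $1/n\le\eta$ to $|\mb u^\top\mb H_t\mb v|$, so we may ignore it. The entries above the diagonal are independent, centered and bounded by $q/n$. For unit $\mb x,\mb u,\mb v$, their coefficients in $\sum_tx_t\mb u^\top\mb H_t\mb v$ have sum of squares at most $2$. The supremum of this trilinear form is at most twice its maximum over $1/6$-nets of the three spheres, and there are at most $13^{2n+T}$ such triples. By Hoeffding's inequality, the supremum is at most $Cq\sqrt{n+T}/n\le Cq\sqrt T\eta$ with probability at least $1-2e^{-n}$.

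(b) We use the matrix Bernstein inequality \cite{tropp}. It states that independent centered symmetric $n\times n$ matrices $\mb W_i$, with $\|\mb W_i\|\le B$ and $\|\sum_i\mathbb E\mb W_i^2\|\le V$, satisfy $\|\sum_i\mb W_i\|\le C(\sqrt{Vy}+By)$ with probability at least $1-2ne^{-y}$. Take one summand for each triple $(t,u,v)$ with $u<v$. Then $B\le Cq/\sqrt{n\rho}$ and $V\le q^2/(n\rho)$. Put $y=\log^2n$, and note that $(n\rho)^{-1/2}\le\sqrt T\eta$.

(c) The variables $y_t=\mb u^\top\mb E_t\mb v$ are independent and centered, with variance at most $2q^2/(n^2\rho)$. Each is a sum of independent terms bounded by $q/(n\rho)$. Since $\rho\le1$ and $T\le n^\ell$, Bernstein's inequality gives $\max_t|y_t|\le\Lambda/(n\rho)$ with high probability. On this event $\min\{1,y_t^2\}=\min\{B,y_t^2\}$, where $B=\min\{1,\Lambda^2/(n\rho)^2\}\le\Lambda/(n\rho)$. Bernstein's inequality for independent variables in $[0,B]$ then gives
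$$\sum_t\min\{B,y_t^2\}\le\frac{4q^2T}{n^2\rho}+CB\log^2n$$
with high probability. The right side is at most $\Lambda T\eta^2$ for a larger $\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In the proof of the lower bound, $c'>0$ and $C$ depend only on $d$ and $r$. Split the vertices into $r+d$ blocks $I_0,\dots,I_r,I'_2,\dots,I'_d$, and the time points into $r+1$ groups $S_0,\dots,S_r$, with sizes as equal as possible. Put $I=I_0\cup\dots\cup I_r$. For $j\ge2$, let column $j$ of $\mX_t$ be $\frac12\sqrt\rho\,\mb1_{I'_j}$. Let the first column be $\sqrt\rho\,\mb x_t$, where
$$\mb x_t=\tfrac12\mb1_I+\tfrac14\sum_{i=1}^r\mathbb I\{t\in S_i\}\mb1_{I_i}+\tau\bm\xi_t .$$
Here $\bm\xi_t$ is supported on $I$, $\|\bm\xi_t\|_{\max}\le1$, and $0\le\tau\le1/8$.

For any two matrices of this form, $\mX^\top\mX'$ is diagonal with positive diagonal entries. So $\Delta$ is the Frobenius distance, and $\mb B$ is $\rho/n$ times the centered Gram matrix of the $\mb x_t$. Condition (C1) holds for small $\kappa_0$. When $\tau=0$, the centered data matrix is $\frac14\sum_{i=1}^r(\mb J\mb1_{S_i})\mb1_{I_i}^\top$. Its $r$th singular value is at least $c'\sqrt{nT}$, because $\|\mb J\mb y\|^2\ge(|S_0|/T)\|\mb y\|^2$ for every $\mb y$ that vanishes on $S_0$. The perturbation has Frobenius norm at most $\tau\sqrt{nT}$. Hence $\eps\le\tau$, and (C2) holds once $\tau$ and $\kappa_0$ are below suitable constants.

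We use three families, each indexed by a vector of signs $\sigma$.
\begin{enumerate}
\item[(i)] $\bm\xi_t(u)=\sigma_u\mathbb I\{u\in I_0\}$. Here $\eps=0$, and we put $N=Tn$.
\item[(ii)] $\bm\xi_t=\sigma_t\mb1_{I_1}$. Here $\eps=0$, and we put $N=n^2$.
\item[(iii)] $\bm\xi_t(u)=\sigma_{t,u}\mathbb I\{u\in I_0\}$. Here we require $\tau\le\bar\eps$, and we put $N=n$.
\end{enumerate}
In each family, flipping one sign changes at most $N$ edge probabilities, each by at most $C\rho\tau$. These probabilities lie in $[9\rho/64,\,49/64]$. So the Kullback--Leibler divergence between the two laws is at most $CN\rho\tau^2$.

Take $\tau^2=c'\min\{1,1/(N\rho)\}$, reduced to $\bar\eps^2$ if necessary in family (iii). For uniformly random $\sigma$, Pinsker's inequality shows that any estimator gets each sign wrong with probability at least $1/4$. Two members of a family that differ in a fraction $f$ of the signs have loss at least $c'f\tau^2$ between them. Moreover $\mathcal L^{1/2}$ satisfies the triangle inequality, so replacing $\hat\mX$ by the nearest member of the family increases the loss by a factor of at most $4$. This is Assouad's argument, and it bounds the minimax risk below by a constant times
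$$\max\Big\{\min\Big\{1,\frac1{Tn\rho}\Big\},\ \min\Big\{1,\frac1{n^2\rho}\Big\},\ \min\Big\{1,\frac1{n\rho},\bar\eps^2\Big\}\Big\}.$$
The stated lower bound follows.

For the upper bound, $\hat\mX=\mb0$ has loss at most $1$, and Theorem~\ref{thm:upper} gives the term $\eta^2+\bar\eps^2$. It remains to attain $1/(n\rho)$ when $n\rho\ge1$. Form $\tilde\mY_t$ and $\hat\mY_t$ as in Step 2(a), but directly from $\mb A_t/(n\rho)$. By the matrix Bernstein inequality, with high probability $\|\mb A_t/(n\rho)-\mQ_t\|\le\Lambda/\sqrt{n\rho}$ for all $t$. The matrix $\tilde\mY_t\tilde\mY_t^\top-\mQ_t$ has at most twice this spectral norm, and it has rank at most $2d$. So Eq.~\eqref{eq:proc} gives $\mathcal L\le\Lambda/(n\rho)$. All these estimators have loss at most $4$, and the rate is at least $n^{-2}$. The bounds therefore also hold in expectation.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cluster}}

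(a) We have $\lambda_{r+1}(\mb B)\le\bar\eps^2T\rho<\lambda_r(\mb B)$. So the mirrors within a cluster agree up to an orthogonal transformation. By Theorem~\ref{thm:upper} and a union bound, with high probability $T^{-1/2}\Delta(\hat{\mb M}^{(i)},\mb M^{(i)})<c/4$ for all $i$. By the triangle inequality, the estimated distances are then below $c/2$ within clusters and above $c/2$ between clusters. Each of the three linkages therefore completes every true cluster before it merges two different ones.

(b) Let $\mb s$ be uniform on $\{\pm1\}^{n/2}$, and let $\bm\sigma=(\mb s,-\mb s)$. Put $\mX_t=\sqrt\rho\,[\,2^{-1/2}\mb1,\ b_t\bm\sigma\,]$, with one of the two patterns
$$b_t=\frac38+\frac{(-1)^t}{8}\qquad\text{or}\qquad b_t=\frac38+\frac{(-1)^t}{16}.$$
Then $\mb D_{s,t}=\sqrt\rho\,|b_s-b_t|$. So both mirrors are exact, they are separated by $c=\sqrt\rho/16$, and (C1) and (C2) hold with $\kappa=1/256$.

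Fix a pattern and average the law of the network over $\mb s$. Let $\chi^2$ be the chi-squared divergence of this mixture from the law in which every edge has probability $\rho/2$. With $\mb s'$ an independent copy of $\mb s$,
$$1+\chi^2=\mathbb E\prod_t\prod_{u<v}\big(1+\gamma_t\sigma_u\sigma_v\sigma'_u\sigma'_v\big),\qquad
\gamma_t=\frac{\rho^2b_t^4}{(\rho/2)(1-\rho/2)}\le\frac\rho4.$$
We have $\sum_{u<v}\sigma_u\sigma_v\sigma'_u\sigma'_v\le2\langle\mb s,\mb s'\rangle^2$, and $\langle\mb s,\mb s'\rangle$ is sub-Gaussian with variance proxy $n/2$. Since $Tn\rho\le1$,
$$1+\chi^2\le\mathbb E\exp\big(\tfrac12T\rho\,\langle\mb s,\mb s'\rangle^2\big)\le(1-Tn\rho/2)^{-1/2}\le1+Tn\rho/2.$$
Total variation distance is at most $\frac12\sqrt{\chi^2}$. So the mixtures for the two patterns are within $\sqrt{Tn\rho/2}$ of each other.

Give the first two networks the two patterns, and give the third a pattern chosen by a fair coin. Draw $\mb s$ independently for each network. A correct clustering reveals the coin, so its average probability is at most $\frac12+\frac12\sqrt{Tn\rho/2}$. The same bound therefore holds for some realization of the coin and the signs.
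\hfill$\square$

\end{document}
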